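# A mathematical theory of learning from random weights in linear networks of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep linear networks explain stage-like semantic development through an exact solution in which each singular mode of the environment is learned on its own. That solution requires initial weights that are aligned with the environment and balanced across layers. Random weights are neither. We find the solution that holds for independent Gaussian weights, at every depth and weight scale. Each mode obeys a scalar equation built from one function that depends only on depth. We prove that a network of width $n$ with $N$ inputs and outputs follows this solution for all time, at the optimal rate $\sqrt{N/n}$ and without any gap between singular values. The constant is polynomial in the inverse weight scale. With one hidden layer it does not grow at all as the weights shrink, and the classical sigmoid is recovered. With $L\ge3$ weight matrices of small scale $\epsilon$, a mode of strength $s$ is learned at time approximately $\theta_L/(s\epsilon^{L-2})$, where $\theta_L$ is of order $L^{-3/2}$. This is earlier, by a factor of order $\sqrt L$, than from aligned weights of the same scale.

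---

Neural networks trained on structured environments acquire broad distinctions before fine ones, in sudden steps separated by plateaus [1]. Saxe, McClelland and Ganguli [2] explained this behavior in a linear network with one hidden layer and white inputs. In their solution the network's map shares its singular vectors with the input-output correlations, and each singular value rises along a sigmoid. The solution is exact for aligned, balanced initial weights. Its use for random weights was supported by simulation. An aligned solution also exists at greater depth [3], but randomly initialized deep networks visibly depart from it [4].

Later work has relaxed these assumptions in several ways. With one hidden layer, a matrix Riccati equation gives exact solutions when the imbalance between the layers is a multiple of the identity [5–8], including in high dimension [9]. Independent Gaussian weights do not satisfy this condition. For such weights, Tu, Aranguri and Jacot [10] derived an approximate closed equation for a wide network with one hidden layer, and bounded its test error at a particular time in terms of gaps between singular values. Other analyses take the initial weights to zero [11–13] or examine early training [14].

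For wide, deeper networks, mean-field theory gives coupled equations for two-time kernels [15]. The closest rigorous work is that of Chizat, Colombo, Fernández-Real and Figalli [16], who constructed a deterministic network describing the infinite-width limit. For three weight matrices and one output, they proved an error of $n^{-1/2+o(1)}$ at fixed input dimension after a fixed number of steps, and they outlined the extension to more layers.

Here we ask whether a finite network with ordinary random weights learns one mode at a time, along a predictable curve, throughout development. We show that it does, at every depth, once its width is a sufficiently large multiple of its number of inputs and outputs. We first describe the solution and its accuracy, and then its consequences for the timing of transitions and for internal representations. All proofs are in the Supplementary Material (SM).

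## A Deep Linear Network with Random Weights

The network has $N_{\rm in}$ inputs, $N_{\rm out}$ outputs and $L-1$ hidden layers of width $n$. Put $N=N_{\rm in}+N_{\rm out}$. We write $W_{l:k}=W_l\cdots W_k$, with empty products equal to the identity, so the input-output map is $W=W_{L:1}$. As in [2], inputs are white and learning is gradual. In units of the learning time constant,

$$\dot W_l=W_{L:l+1}^T\,(\Sigma^{yx}-W)\,W_{l-1:1}^T,\qquad l=1,\dots,L. \tag{1}$$

Let $\Sigma^{yx}=USV^T$ be a full singular value decomposition, with singular vectors $u_\alpha,v_\alpha$ and singular values $s_1\ge s_2\ge\cdots$, extended by zeros where needed. The initial weights are

$$W_l(0)=\epsilon\,G_l,\qquad\text{all entries of all }G_l\text{ independent }\mathcal N(0,1/n). \tag{2}$$

We use $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm.

## Acquiring Knowledge

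### A learning function for each depth

A signal passed back and forth through random matrices keeps meeting new directions. We index these directions by the sequence of layers visited, following the infinite-width construction of [16] and the Fock space model of Gaussian matrices [17].

A *walk* of length $|\pi|=k$ is a sequence $\pi=(l_0,\dots,l_k)$ with $l_0\in\{0,L\}$, with $l_1,\dots,l_k\in\{1,\dots,L-1\}$, and with successive entries differing by one. Joining each walk to its one-step extensions gives two trees, rooted at the input $(0)$ and the output $(L)$. Let $\mathcal H_l$ be the Hilbert space with an orthonormal basis $e_\pi$ indexed by the walks ending at $l$, so that $\mathcal H_0=\mathcal H_L=\mathbb R$. Let $T_l:\mathcal H_{l-1}\to\mathcal H_l$ be the adjacency matrix between these two sets of walks.

Consider the flow

$$\frac{dw_l}{d\phi}=g_lh_{l-1}^T,\qquad w_l(0)=T_l,\qquad h_l=w_{l:1},\quad g_l=w_{L:l+1}^T, \tag{3}$$

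on its maximal interval $[0,\theta_L)$. The *learning function* is the scalar $F_L(\phi)=w_{L:1}$. It involves neither the environment, the width nor the weight scale.

**Proposition 1.** *The function $F_L$ increases from $0$ to $\infty$ on $[0,\theta_L)$. Its Taylor series at $0$ has nonnegative rational coefficients, each given by a finite recursion, and converges to $F_L$ on the whole interval. It begins*
$$F_L(\phi)=L\phi+\tfrac19L^2(L^2-1)\,\phi^3+\cdots .$$
*For $L=2$, $F_2(\phi)=\sinh2\phi$. For $L\ge3$, $\theta_L$ is finite.*

### Explicit solutions from random weights

For a mode of strength $s$, define $a(t,s)$ by

$$a=\epsilon^LF_L(\phi),\qquad \dot\phi=\epsilon^{L-2}(s-a),\qquad\phi(0)=0. \tag{4}$$

This equation is separable: for $s>0$,
$$t=\epsilon^{2-L}\int_0^\phi\frac{d\psi}{s-\epsilon^LF_L(\psi)} .$$
Let $A(t)$ be the diagonal $N_{\rm out}\times N_{\rm in}$ matrix with entries $a_\alpha=a(t,s_\alpha)$. Let $B_l(t)$ be the diagonal $N_{\rm in}\times N_{\rm in}$ matrix with entries $\epsilon^{2l}|h_l(\phi(t,s_\alpha))|^2$.

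Equation (1) is unchanged if the weights are multiplied by $\lambda$, the correlations by $\lambda^L$ and time by $\lambda^{2-2L}$. We may therefore assume $s_1\le1$ and $\epsilon\le1/2$ without loss of generality. Large initial weights then correspond to $\epsilon=1/2$ and small $s_1$.

**Theorem 1.** *For every $L\ge2$ there is a constant $C$, depending only on $L$, with the following property. Let $s_1\le1$, $0<\epsilon\le1/2$ and $\gamma\ge0$, and suppose that*
$$\eta:=\sqrt{(N+\gamma)/n}\le\epsilon^{C}.$$
*Then with probability at least $1-C/n-Ce^{-\gamma}$, for all $t\ge0$ and $1\le l<L$,*
$$\|W(t)-UA(t)V^T\|\le\epsilon^{-C}\eta,\qquad \|W_{l:1}^TW_{l:1}-VB_l(t)V^T\|\le\epsilon^{-C}\eta. \tag{5}$$

The singular values may be repeated, zero or arbitrarily close, and the constant does not depend on how many there are.

The main obstacle is that plateaus are long and unstable. A direct stability estimate loses a factor exponential in their duration. We show instead that a mode which has been learned does not amplify errors in the modes still waiting. Errors in a pair of modes grow only as fast as a power of those two modes' own weights.

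Both the rate in $N/n$ and the presence of a power of $1/\epsilon$ are necessary.

**Proposition 2.** *There is $c>0$, depending only on $L$, such that the following hold.*

*(a) With probability at least $1/2$, $\|W(0)-UA(0)V^T\|\ge c\,\epsilon^L\sqrt{N/n}$.*

*(b) Let $L\ge3$, $N_{\rm in}=N_{\rm out}=1$, $\Sigma^{yx}=1$, $\epsilon\le1/2$ and $n\le c\,\epsilon^{2-L}$. Then for some weight scale in $[\epsilon/2,\epsilon]$, the event $\sup_t|W(t)-a(t,1)|>1/4$ has probability at least $3/8$.*

### Sigmoidal trajectories with one hidden layer

For $L=2$, the setting of [2], Eq. (4) becomes $\dot a=2\sqrt{a^2+\epsilon^4}\,(s-a)$, the scalar form of the equation in [10]. In this case the required width does not depend on the weight scale.

**Theorem 2.** *Let $L=2$, let $\Sigma^{yx}$ and $\epsilon>0$ be arbitrary, and suppose $\eta\le1/100$. With probability at least $1-2e^{-\gamma}$, for all $t\ge0$ and all $\alpha,\beta$,*
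$$\|W-UAV^T\|\le24\eta\,(2s_1+\epsilon^2),$$
$$|u_\alpha^T(W-UAV^T)v_\beta|\le24\eta\sqrt{(2a_\alpha+\epsilon^2)(2a_\beta+\epsilon^2)}.$$
*Moreover, for every $s>0$ and $t\ge0$,*
$$\left|a(t,s)-\frac{s\,e^{2st}}{e^{2st}-1+s/a^0}\right|\le\epsilon^2,\qquad a^0=\epsilon^2/2.$$

The sigmoid of [2] is thus valid from random weights through every transition, and its initial value is determined. The entrywise bound shows that a weak mode is tracked on its own scale, however strong the other modes are.

### Stage-like transitions and their dependence on depth

At greater depth, the timing of development is set by the blow-up point of the learning function.

**Theorem 3.** *Let $L\ge3$.*

*(a) Let $0<\lambda<1$ and $\epsilon^L\le s$. The time at which $a(t,s)=\lambda s$ is*
$$t_\lambda=\frac{\theta_L}{s\,\epsilon^{L-2}}+O\big(s^{2/L-2}\big),$$
*where the implied constant depends only on $L$ and $\lambda$.*

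*(b) There are absolute constants $c,C>0$ such that $cL^{-3/2}\le\theta_L\le CL^{-3/2}$.*

As $\epsilon\to0$ the plateau lengthens while the duration of the transition stays bounded. By Theorem 1, networks of width $N\cdot\mathrm{poly}(1/\epsilon)$ follow this schedule.

The power $\epsilon^{2-L}$ is familiar [3, 13], but the constant differs from that of the aligned solution. There, each layer follows $dw/d\phi=w^{L-1}$ from $w=1$, which blows up at $\phi=1/(L-2)$. Random weights therefore shorten the plateau by a factor of order $\sqrt L$. The exponent $3/2$ also governs the size of a single gradient step [18]. Here it governs the entire nonlinear escape.

### Progressive differentiation of hierarchical structure

Equation (4) gives
$$\frac{d}{dt}\log(s-a)=-\epsilon^{2L-2}F_L'(\phi).$$
The function $F_L'$ is strictly increasing by Proposition 1, and $\phi(t,s)$ is strictly increasing in $s$ for $t>0$. Hence the learned fraction $a(t,s)/s$ is strictly increasing in $s$ at every positive time.

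In the branching environments of [2], singular values decrease down the tree and are repeated within a level. Theorem 1 allows these repetitions. Up to its error, broad distinctions stay ahead of fine ones, and distinctions at the same level emerge together, at every depth and weight scale.

## Linking Behavior and Neural Representations

The matrix $W_{l:1}^TW_{l:1}$ is the representational similarity matrix of layer $l$. By Eq. (5), two independently initialized wide networks agree on this matrix in every layer throughout development, even when their initial weights are large. Width thus provides a route to conserved similarity that does not require the minimum-norm weights considered in [2].

For $L=2$ we have $B_1^2=A^TA+\epsilon^4I$. Up to the error in Eq. (5), behavioral similarity is therefore the square of neural similarity minus $\epsilon^4I$. At general depth, under the normalization of Theorem 1, the entries of $B_l$ are $a_\alpha^{2l/L}+O(\epsilon^2)$ (SM). Each distinction is expressed according to a power of its strength that rises linearly from input to output.

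## Discussion

Independent learning of modes does not depend on aligned, balanced or small initial weights. With white inputs it follows from randomness and width, and a single function $F_L$ then determines all trajectories at a given depth.

The results have limits. They concern gradient flow, white inputs and wide hidden layers. For $L\ge3$ we obtain $F_L$ as a convergent series rather than in elementary form. We also do not determine the best power of $1/\epsilon$ in Theorem 1. Proposition 2 shows only that some power is required.

## References

1. T. T. Rogers, J. L. McClelland, *Semantic Cognition*, MIT Press (2004).
2. A. M. Saxe, J. L. McClelland, S. Ganguli, A mathematical theory of semantic development in deep neural networks, arXiv:1810.10531.
3. A. M. Saxe, J. L. McClelland, S. Ganguli, Exact solutions to the nonlinear dynamics of learning in deep linear neural networks, arXiv:1312.6120.
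4. A. K. Lampinen, S. Ganguli, An analytic theory of generalization dynamics and transfer learning in deep linear networks, arXiv:1809.10374.
5. K. Fukumizu, Effect of batch learning in multilayer neural networks, ICONIP (1998).
6. L. Braun, C. Dominé, J. Fitzgerald, A. Saxe, Exact learning dynamics of deep linear networks with prior knowledge, NeurIPS (2022).
7. S. Tarmoun, G. França, B. Haeffele, R. Vidal, Understanding the dynamics of gradient flow in overparameterized linear models, ICML (2021).
8. C. Dominé et al., From lazy to rich: exact learning dynamics in deep linear networks, arXiv:2409.14623.
9. S. Martin, F. Bach, G. Biroli, Silent alignment in two-layer linear networks: a high-dimensional perspective, arXiv:2610.29864.
10. Z. Tu, S. Aranguri, A. Jacot, Mixed dynamics in linear networks: unifying the lazy and active regimes, arXiv:2405.17580.
11. G. Gidel, F. Bach, S. Lacoste-Julien, Implicit regularization of discrete gradient dynamics in linear neural networks, NeurIPS (2019).
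12. Z. Li, Y. Luo, K. Lyu, Towards resolving the implicit bias of gradient descent for matrix factorization, arXiv:2012.09839.
13. A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel, Saddle-to-saddle dynamics in deep linear networks, arXiv:2106.15933.
14. S. Bhandarkar, B. Hanin, Investigating the early signatures of feature learning in deep linear networks, arXiv:2610.37834.
15. B. Bordelon, C. Pehlevan, Deep linear network training dynamics from random initialization, arXiv:2502.02531.
16. L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli, Infinite-width limit of deep linear neural networks, arXiv:2211.16980.
17. D. Voiculescu, Limit laws for random matrices and free products, *Invent. Math.* 104 (1991).
18. S. Jelassi, B. Hanin, Z. Ji, S. Reddi, S. Bhojanapalli, S. Kumar, Depth dependence of μP learning rates in ReLU MLPs (2023).
19. S. Arora, N. Cohen, E. Hazan, On the optimization of deep networks, ICML (2018).
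20. K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces* I (2001).
21. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
22. T. Kemp, R. Speicher, Strong Haagerup inequalities for free R-diagonal elements, *J. Funct. Anal.* 251 (2007).

---

# Supplementary Material

## Acquiring Knowledge

Constants $c,C$ depend only on $L$ unless stated otherwise, and may change from line to line. When $\epsilon\le1/2$, we write $X\lesssim Y$ for $X\le\epsilon^{-C}Y$.

### A learning function for each depth

For $1\le l\le L-1$, let $P_l:\mathcal H_{l-1}\to\mathcal H_l$ append $l$ to a walk. For $2\le l\le L$, let $Q_l:\mathcal H_l\to\mathcal H_{l-1}$ append $l-1$. These maps are isometries. Set $P_L=Q_1=0$. Then $T_l=P_l+Q_l^T$, so $\|T_l\|\le2$. Since $Q_{l+1}^TP_l=0$,

$$T_{l:k+1}=\sum_{j=k}^lP_{l:j+1}\,Q_j^T\cdots Q_{k+1}^T,\qquad0\le k\le l\le L-1. \tag{S1}$$

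In particular, for hidden $l$, $h_l(0)=e_{(0,1,\dots,l)}$ and $g_l(0)=e_{(L,L-1,\dots,l)}$. These lie in different trees, so $F_L(0)=0$.

Equation (3) is a polynomial equation for the Hilbert–Schmidt operators $w_l-T_l$, so its solution is analytic. Picard iteration shows that all entries are nonnegative, and hence nondecreasing. The reflection $l\mapsto L-l$ exchanges the trees and gives $|g_l|=|h_{L-l}|$.

**Lemma S1.** *Multiply the weights in Eq. (3) by $\epsilon$, and put $\rho=|w_1|\ge\epsilon$ and $a=w_{L:1}$. Then for $1\le l\le L$,*
$$\|w_l\|\le C\rho,\qquad\|{\wedge^2}w_l\|\le C\epsilon\rho,\qquad\big||h_l|^2-\rho^{2l}\big|\le C\epsilon^2\rho^{2l-2}.$$
*In particular, there is $C_0$ such that $a\ge\rho^L/2$ whenever $\rho\ge C_0\epsilon$.*

*Proof.* Differentiation shows that $w_{l+1}^Tw_{l+1}-w_lw_l^T$ is conserved [19]. Its norm is at most $4\epsilon^2$. Hence $\|w_{l+1}\|^2\le\|w_l\|^2+4\epsilon^2$, which gives the first bound.

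Next, $\|{\wedge^2}w_{l+1}\|^2=\|{\wedge^2}(w_{l+1}^Tw_{l+1})\|\le\|{\wedge^2}w_l\|^2+C\epsilon^2\rho^2$. Since $\wedge^2w_1=0$, the second bound follows.

For the third, replace $w_j^Tw_j$ by $w_{j-1}w_{j-1}^T$ in $w_{l:1}^Tw_{l:1}$, for $j=l,\dots,2$ in turn. Each step costs $O(\epsilon^2\rho^{2l-2})$, and the final expression is $\rho^{2l}$. The last claim is the case $l=L$. ∎

*Proof of Proposition 1.* We have $F_L'=\sum_l|g_l|^2|h_{l-1}|^2\ge L$. Also $|g_l||h_l|\ge F_L$ for hidden $l$, so the arithmetic–geometric mean inequality gives $F_L'\ge LF_L^{2-2/L}$. For $L\ge3$, integration yields

$$\theta_L-\phi\le\frac{F_L(\phi)^{2/L-1}}{L-2}. \tag{S2}$$

If $\theta_L<\infty$, then $\rho$ is unbounded, since otherwise Lemma S1 would bound the derivatives and the solution would extend. Lemma S1 then gives $F_L\to\infty$. For $L=2$, $\mathcal H_1=\mathbb R^2$, $h_1=(\cosh\phi,\sinh\phi)$ and $g_1=(\sinh\phi,\cosh\phi)$.

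Write $w_l=\sum_kw_{l,k}\phi^k$. Then $(k+1)w_{l,k+1}$ is the coefficient of $\phi^k$ in $g_lh_{l-1}^T$. By induction it is a finitely supported matrix with nonnegative rational entries. Pringsheim's theorem states that a power series with nonnegative coefficients is singular at its radius of convergence. Since $F_L$ is analytic on $[0,\theta_L)$, the radius is at least $\theta_L$.

Finally, let $f(w)=w_{L:1}$, so that $w'=\nabla f$. At $\phi=0$, every term of $D^2f[w',w']$ and $D^3f[w',w',w']$ contains an inner product of vectors from different trees, and vanishes. Thus $F_L''(0)=0$ and
$$F_L'''(0)=4|w''(0)|^2=8\sum_{l=1}^{L-1}|h_l'(0)|^2.$$
By Eq. (S1), $h_l'(0)=\sum_{j=1}^l j\,P_{l:j+1}g_j(0)$, a combination of distinct basis vectors. Hence $F_L'''(0)=8\sum_{l<L}\sum_{j\le l}j^2=\frac23L^2(L^2-1)$. ∎

### Explicit solutions from random weights

We prove Theorem 1 in five steps. First we embed the trees almost isometrically in the random network. We then bound the growth of one mode and the stability of a pair of modes. Next we introduce a norm in which these bounds extend to any number of modes. Finally we compare the two nonlinear flows. The rotations $W_1\mapsto W_1V$ and $W_L\mapsto U^TW_L$ preserve Eq. (2), so we assume $\Sigma^{yx}=S$.

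#### Embedding the trees in the network

Write $G_{l,l-1}=G_l$ and $G_{l-1,l}=G_l^T$. Set $\Phi_{(0)}=I_{N_{\rm in}}$ and $\Phi_{(L)}=I_{N_{\rm out}}$. If $\pi$ ends at $j$ and $l=j\pm1$ is a hidden layer, define

$$\Phi_{\pi l}=\begin{cases}G_{lj}\Phi_\pi-\Phi_{\pi^-}&\text{if }\pi\text{ has a parent }\pi^-\text{ ending at }l,\\G_{lj}\Phi_\pi&\text{otherwise.}\end{cases} \tag{S3}$$

The basis vectors $e_\pi$ obey the same recursion with $T$ in place of $G$.

**Lemma S2.** *If $\eta\le1$, then with probability at least $1-C/n-Ce^{-\gamma}$, all walks $\pi,\pi'$ ending in the same hidden layer satisfy*
$$\|\Phi_\pi^T\Phi_{\pi'}-\delta_{\pi\pi'}I\|\le C_1^{|\pi|+|\pi'|}\eta,$$
*where $C_1\ge1$ depends only on $L$.*

*Proof.* We use two standard facts.

(i) The singular values of an $n\times k$ matrix with independent $\mathcal N(0,1/n)$ entries, $k\le n$, lie within $\sqrt{k/n}+u$ of $1$, except with probability $2e^{-nu^2/2}$ [20].

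(ii) Let $Z$ be such a matrix with $k=N$, let $M$ be a fixed $n\times n$ matrix, and let $y\ge N$. Then
$$\|Z^TMZ-n^{-1}(\operatorname{tr}M)I\|\le C\|M\|\big(\sqrt{y/n}+y/n\big)$$
except with probability $2e^{N-y}$. This is the Hanson–Wright inequality combined with a net on the sphere [21].

Call $G_2,\dots,G_{L-1}$ the interior matrices. By (i), $\mathbb E\max_l\|G_l\|^{2k}\le C^k$ over the interior matrices for $k\le n$, and all of them have norm at most $3$ except with probability $C/n$.

Let $\mathbf c=(c_0,\dots,c_k)$ be a sequence of hidden layers with steps $\pm1$ and $c_k=c_0$. Put $\tau_{\mathbf c}=n^{-1}\operatorname{tr}G_{c_0c_1}\cdots G_{c_{k-1}c_k}$. Let $\nu_{\mathbf c}\le2^k$ count the closed paths through these layers that start at a given tree vertex in layer $c_0$ and stay in its subtree. Splitting at the first return gives, for $k\ge1$,
$$\nu_{\mathbf c}=\sum_{j:\,(c_{j-1},c_j)=(c_1,c_0)}\nu_{(c_1,\dots,c_{j-1})}\,\nu_{(c_j,\dots,c_k)}.$$
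Gaussian integration by parts in the first factor expresses $\mathbb E\tau_{\mathbf c}$ as the same sum with terms $\mathbb E[\tau\tau]$, plus at most $k$ further terms. Each further term is $1/n$ times an expected normalized trace of $k-2$ factors. For $k\le n$, the Gaussian Poincaré inequality gives $\operatorname{Var}\tau_{\mathbf c}\le C^k/n^2$. So the numbers $b_k=\max_{\mathbf c}|\mathbb E\tau_{\mathbf c}-\nu_{\mathbf c}|$ satisfy $b_0=0$ and
$$b_k\le C^k/n+2\sum_{j\le k-2}C^{k-2-j}b_j.$$
By induction $b_k\le C^k/n$ with a larger $C$.

There are at most $L2^k$ sequences of length $k$. Chebyshev's inequality and a union bound therefore give $|\tau_{\mathbf c}-\nu_{\mathbf c}|\le C^kn^{-1/2}$ for all $k\le n$, except with probability $C/n$. For $k>n$ the same bound is automatic when the interior norms are at most $3$.

Now condition on the interior matrices. Apply (ii) with $Z=[G_1,\,G_L^T]$ and $y=N+\gamma+k$ to every product $M$ of $k$ interior factors along a sequence of adjacent layers. The failure probabilities sum to at most $Ce^{-\gamma}$. Consequently, for two products of $G$'s along walks with the same hidden endpoint, the Gram block differs from $I$ times the inner product of the corresponding products of $T$'s by at most $C^{k+1}\eta$. That inner product is $\nu_{\mathbf c}$ if the roots agree and $0$ otherwise.

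By Eq. (S3), $\Phi_\pi$ is a signed sum of at most $2^{|\pi|}$ such products, each of length at most $|\pi|$, and $e_\pi$ is the same sum of products of $T$'s. The lemma follows. ∎

Fix $K=4C_1$, and define $\Lambda e_\pi=K^{|\pi|}e_\pi$ and $\|d\|_\Lambda=|\Lambda d\Lambda|$. Both $\Lambda T_l\Lambda^{-1}$ and $\Lambda T_l^T\Lambda^{-1}$ have norm at most $2K$. There are at most $2^k$ walks of length $k\ge1$, so Lemma S2 gives, in each hidden layer,

$$\sum_{\pi,\pi'}K^{-|\pi|-|\pi'|}\,\|\Phi_\pi^T\Phi_{\pi'}-\delta_{\pi\pi'}I\|\le\eta. \tag{S4}$$

#### Growth of a single mode

For the rest of the proof of Theorem 1, $w_l$ denotes the rescaled weight $\epsilon w_l(\phi(t,s))$, with $s\in[0,1]$, and $h_l,g_l,\rho,a$ are formed from it. Put
$$d_l=w_l-\epsilon T_l,\qquad r=s-a,\qquad\omega=r\rho^{L-2},\qquad\kappa=L\epsilon^{2L-2}.$$
Equations (3) and (4) give $\dot d_l=r\,g_lh_{l-1}^T$.

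**Lemma S3.** *Uniformly in $t\ge0$ and $s\in[0,1]$, we have $0\le r\le e^{-\kappa t}$ and $\rho\le C$, and $\rho$ is nondecreasing in $s$. Moreover,*
$$\int_0^\infty\omega\,dt\le C\log(1/\epsilon),\qquad\|d_l\|_\Lambda+\|\partial_sd_l\|_\Lambda\lesssim1.$$

*Proof.* The bound on $r$ follows from $\dot r=-\epsilon^{2L-2}F_L'(\phi)r$. The bound on $\rho$ follows from Lemma S1 and $a\le1$. Differentiating Eq. (4) in $s$ gives $0\le\partial_s\phi\le\epsilon^{-L}$, so $\rho$ is nondecreasing in $s$.

Since $d\rho^2/d\phi=2\epsilon^2F_L\ge2\epsilon^2\phi$, we have $\phi\le C_0$ while $\rho\le C_0\epsilon$. As $\int_0^t r=\epsilon^{2-L}\phi$, this period contributes at most $C$ to $\int\omega$. Afterwards,
$$\frac{d}{dt}\log\rho^2=\frac{2ar}{\rho^2}\ge\omega.$$
This proves the integral bound.

The equation for $d$ is polynomial in the norm $\|\cdot\|_\Lambda$, so it suffices to give a priori bounds in that norm. Put $u=\sum_l(|\Lambda d_l|+|d_l\Lambda|)$, and note that $\rho\le\epsilon+u$. Induction on $h_l=\epsilon T_lh_{l-1}+d_lh_{l-1}$, and on its analogue for $g_l$, gives
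$$|\Lambda h_l|\le C\rho^{l-1}(\epsilon+u),\qquad|\Lambda g_l|\le C\rho^{L-l-1}(\epsilon+u).$$
Hence $\dot u\le C\omega(\epsilon+u)$, and $u\lesssim1$. It follows that $\|g_lh_{l-1}^T\|_\Lambda\lesssim1$. The last claim now follows from $\int r\le1/\kappa$ and $\partial_sd_l=\epsilon^{2-L}g_lh_{l-1}^T\,\partial_s\phi$. ∎

#### Stability of a pair of modes

Place two tree networks side by side, with targets $s$ and $\tilde s$, and mark quantities of the second with a tilde. Consider a perturbation $\delta$ made of connections $x_l$ from the second network into the first and $y_l$ from the first into the second. The linearization of Eq. (1) preserves such perturbations. Let $\mathcal P(t,t';s,\tilde s)$ be its propagator from time $t'$ to time $t\ge t'$.

**Lemma S4.** *In the norm $\|\cdot\|_\Lambda$, the operators $\mathcal P$, $\partial_s\mathcal P$, $\partial_{\tilde s}\mathcal P$ and $\partial_s\partial_{\tilde s}\mathcal P$ have norm $\lesssim(1+t)^C$.*

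*Proof.* We begin with the unweighted norm. By symmetry assume $s\ge\tilde s$, so that $\rho\ge\tilde\rho$. The first-order changes in the off-diagonal entries of the $2\times2$ input-output map are
$$\xi=\sum_jg_j^Tx_j\tilde h_{j-1},\qquad\zeta=\sum_k\tilde g_k^Ty_kh_{k-1}.$$
The second-order changes in its diagonal entries are
$$q=\sum_{k<j}g_j^Tx_j\tilde w_{j-1:k+1}y_kh_{k-1},\qquad\tilde q=\sum_{j<k}\tilde g_k^Ty_kw_{k-1:j+1}x_j\tilde h_{j-1}.$$
The linearized flow is generated by minus the Hessian of the loss. Therefore
$$\tfrac12\tfrac d{dt}|\delta|^2=2rq+2\tilde r\tilde q-\xi^2-\zeta^2.$$
We claim that

$$\tfrac12\tfrac d{dt}|\delta|^2\le C(\omega+\tilde\omega)|\delta|^2. \tag{S5}$$

Lemma S1 gives $|q|,|\tilde q|\le C\rho^{L-2}|\delta|^2$. If $\rho\le C_0\epsilon$, then $\rho\le C_0\tilde\rho$ and the claim follows.

Otherwise $a\ge\rho^L/2$, and we compare $\tilde q$ with $\xi\zeta/a$. For $j<k$ let $M=w_{k-1:j+1}$, a product of $b=k-1-j$ factors. Then $h_{k-1}=Mh_j$, $g_j=M^Tg_{k-1}$ and $a=g_{k-1}^TMh_j$. So for any vectors $z,z'$,
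$$z^T(aM-h_{k-1}g_j^T)z'=\big\langle z\wedge g_{k-1},\,({\wedge^2}M)(z'\wedge h_j)\big\rangle.$$
By Lemma S1,
$$\|M-h_{k-1}g_j^T/a\|\le C\rho^{L-b}(\epsilon\rho)^b/\rho^L\le C\tilde\rho^{\,b}.$$
Thus each term of $\tilde q-\xi\zeta/a$ with $j<k$ is at most $C\tilde\rho^{L-2}|\delta|^2$ in absolute value. A term with $j\ge k$ comes only from $\xi\zeta/a$, and is at most $C\tilde\rho^{L-2}(\tilde\rho/\rho)^{j-k+1}|\delta|^2$. Hence
$$|\tilde q-\xi\zeta/a|\le C\tilde\rho^{L-2}|\delta|^2.$$
Finally, $\tilde r\le s=a+r$, so
$$\frac{2\tilde r\,\xi\zeta}a-\xi^2-\zeta^2\le\frac{2(\tilde r-a)|\xi\zeta|}a\le\frac{2r|\xi\zeta|}a\le C\omega|\delta|^2.$$
This proves Eq. (S5). By Lemma S3, $|\delta(t)|\lesssim|\delta(t')|$.

We next add the weights. Index the two networks by $i=1,2$, and denote first variations by hats. The linearized equation is
$$\dot\delta_l=\sum_ir_i\big(\hat g_l^i\,h_{l-1}^{iT}+g_l^i\,\hat h_{l-1}^{iT}\big)-\sum_{i,i'}\hat W_{ii'}\,g_l^i\,h_{l-1}^{i'T}.$$
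Here $\hat h_l^i=(\epsilon T_l+\operatorname{diag}(d_l,\tilde d_l))\hat h_{l-1}^i+\delta_lh_{l-1}^i$, and $\hat g_l^i$ obeys the transposed recursion. Put $v=\sum_l(|\Lambda\delta_l|+|\delta_l\Lambda|)$. The unweighted norms of the hatted quantities are at most $C|\delta|$. Using $\epsilon\le\rho_i$ and Lemma S3, induction gives
$$|\Lambda\hat h_l^i|\le C\rho_i^{l-1}v+\epsilon^{-C}|\delta|,\qquad|\Lambda\hat g_l^i|\le C\rho_i^{L-l-1}v+\epsilon^{-C}|\delta|.$$
Therefore
$$\dot v\le C(\omega+\tilde\omega)v+\epsilon^{-C}|\delta|,\qquad\|\dot\delta_l\|_\Lambda\lesssim v.$$
Integrating these two inequalities shows that $\mathcal P$ has norm $\lesssim(1+t)^2$.

The generator is a polynomial in $s,\tilde s,d(t,s)$ and $d(t,\tilde s)$. By Lemma S3, its first derivatives and its mixed derivative in $s,\tilde s$ have norm $\lesssim1$. Duhamel's formula gives the remaining bounds. ∎

#### A norm for many modes

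Let $m=\max(N_{\rm in},N_{\rm out})$. For an operator $D:\mathbb R^m\otimes\mathcal H_k\to\mathbb R^m\otimes\mathcal H_l$, we use the projective tensor norm
$$\|D\|_*=\inf\Big\{\sum_i\|M_i\|\,\|E_i\|_\Lambda:\ D=\sum_iM_i\otimes E_i\Big\}.$$
It dominates the operator norm and equals it on $m\times m$ matrices. It is submultiplicative, and is unchanged by transposing either tensor factor. Multiplication by $T_l$ or $T_l^T$ increases it by at most a factor $2K$. For a list of layers, we sum the norms.

**Lemma S5.** *Let $\mathcal M(s,\tilde s)$ be a family of linear maps on blocks. Suppose that $\mathcal M$, $\partial_s\mathcal M$, $\partial_{\tilde s}\mathcal M$ and $\partial_s\partial_{\tilde s}\mathcal M$ are continuous on $[0,1]^2$ and bounded by $b$ in the norm $\|\cdot\|_\Lambda$. Then the map $(D^{\alpha\beta})\mapsto(\mathcal M(s_\alpha,s_\beta)D^{\alpha\beta})$ has norm at most $4b$ for $\|\cdot\|_*$.*

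*Proof.* Let $\Pi_z$ project onto the coordinates with $s_\alpha>z$. By the fundamental theorem of calculus, the map sends $M\otimes E$ to
$$\begin{aligned}M\otimes\mathcal M(0,0)E&+\int_0^1\Pi_zM\otimes\partial_s\mathcal M(z,0)E\,dz+\int_0^1M\Pi_{z'}\otimes\partial_{\tilde s}\mathcal M(0,z')E\,dz'\\&+\int_0^1\!\!\int_0^1\Pi_zM\Pi_{z'}\otimes\partial_s\partial_{\tilde s}\mathcal M(z,z')E\,dz\,dz'.\end{aligned}$$
Each of the four terms has norm at most $b\|M\|\|E\|_\Lambda$. ∎

#### Comparing the two flows

We work on the event of Lemma S2.

**Exact change of variables.** We first reduce to $N_{\rm in}=N_{\rm out}=m$. If $N_{\rm in}<m$, add inputs with zero targets, each attached to its own disconnected copy of the input tree with weights $\epsilon T_l$. These copies produce no output and receive no gradient, so the original dynamics are unchanged. On each copy, extend $\Phi_\pi$ by the column $e_\pi$. Equations (S3) and (S4) still hold. Missing outputs are treated in the same way.

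Define $\Phi_l$ on $\mathbb R^m\otimes\mathcal H_l$ by $\Phi_l(z\otimes e_\pi)=\Phi_\pi z$, and put $\Gamma_l=\Phi_l^T\Phi_l$, with $\Gamma_0=\Gamma_L=I$. These operators may be unbounded, but by Eq. (S4) all products below converge absolutely, and

$$\|D(\Gamma_l-I)D'\|_*\le\eta\,\|D\|_*\|D'\|_*. \tag{S6}$$

Equation (S3) says that $G_l\Phi_{l-1}=\Phi_lT_l$ for $l\le L-1$, and that $G_l^T\Phi_l=\Phi_{l-1}T_l^T$ for $l\ge2$.

Given $\Delta=(\Delta_l)$, set $\mathbf h_0=\mathbf g_L=I$ and define, for the hidden layers,
$$\mathbf h_l=(\epsilon T_l+\Delta_l\Gamma_{l-1})\mathbf h_{l-1},\qquad\mathbf g_l=(\epsilon T_{l+1}^T+\Delta_{l+1}^T\Gamma_{l+1})\mathbf g_{l+1}.$$
The weights $W_l=\epsilon G_l+\Phi_l\Delta_l\Phi_{l-1}^T$ then satisfy
$$W_{l:1}=\Phi_l\mathbf h_l,\qquad W_{L:l+1}^T=\Phi_l\mathbf g_l,\qquad W=\mathbf g_1^T\Gamma_1\mathbf h_1.$$
By uniqueness, they are the solution of Eqs. (1) and (2) whenever

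$$\dot\Delta_l=\mathcal V_\Gamma(\Delta)_l:=\mathbf g_l(S-W)\mathbf h_{l-1}^T,\qquad\Delta(0)=0. \tag{S7}$$

This is a polynomial equation in the norm $\|\cdot\|_*$. With $\Gamma$ replaced by $I$, its solution is $\bar\Delta=\operatorname{diag}(d(t,s_\alpha))$, whose input-output map is $A(t)$. Since $d(t,0)=0$, we have $\bar\Delta=\int_0^1\Pi_z\otimes\partial_sd(t,z)\,dz$. Lemma S3 gives $\|\bar\Delta\|_*\lesssim1$ for all $t$.

Put $\chi(t)=\eta+\|\Delta-\bar\Delta\|_*$. By Eq. (S6), while $\chi\le1$ both errors in Eq. (5) are $\lesssim\chi$. It therefore suffices to prove $\chi\lesssim\eta$ for all time. This bound also shows that the solution of Eq. (S7) is global.

**Times up to $t_0$, for any $t_0\lesssim1$.** While $\chi\le1$, Eq. (S6) and Taylor's formula give
$$\Big\|\tfrac d{dt}(\Delta-\bar\Delta)-D\mathcal V_I(\bar\Delta)(\Delta-\bar\Delta)\Big\|_*\lesssim\eta+\chi^2.$$
Each term of $D\mathcal V_I(\bar\Delta)\delta$ is some $\delta_l$ or $\delta_l^T$ multiplied on both sides by block-diagonal operators. Hence the pair of blocks $(\delta^{\alpha\beta},\delta^{\beta\alpha})$ evolves under the linearized flow by $\mathcal P(t,t';s_\alpha,s_\beta)$. The same formula holds when $\alpha=\beta$, with the two members of the pair equal.

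By Lemmas S4 and S5, the full propagator has norm $\lesssim(1+t)^C$, independently of $m$. Duhamel's formula gives
$$\chi(t)\lesssim\eta+\int_0^t(\eta+\chi^2)\,dt'\qquad(t\le t_0).$$
If $\eta\le\epsilon^C$ with $C$ large enough, a continuity argument yields $\chi\lesssim\eta$ on $[0,t_0]$.

**Later times.** Equation (1) gives $\dot W=\mathcal K(S-W)$, where
$$\mathcal K(R)=\sum_l(\mathbf g_l^T\Gamma_l\mathbf g_l)\,R\,(\mathbf h_{l-1}^T\Gamma_{l-1}\mathbf h_{l-1}).$$
Similarly $\dot A=\bar{\mathcal K}(S-A)$, where $\bar{\mathcal K}$ multiplies entry $(\alpha,\beta)$ by
$$\sum_l|g_l(t,s_\alpha)|^2|h_{l-1}(t,s_\beta)|^2\ge\kappa.$$
By Lemmas S3 and S5, the propagator of $-\bar{\mathcal K}$ has norm $\lesssim(1+t-t')^2e^{-\kappa(t-t')}$, whose integral over $t\ge t'$ is $\lesssim1$.

The error $E=W-A$ satisfies
$$\dot E=-\bar{\mathcal K}(E)+(\mathcal K-\bar{\mathcal K})(S-A-E).$$
While $\chi\le1$, we have $\|E\|\lesssim\chi$ and $\|\mathcal K-\bar{\mathcal K}\|\lesssim\chi$. Also $\|S-A\|\le e^{-\kappa t}$. So there is $\Omega\lesssim1$, independent of $t_0$ and at least $L$, such that
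$$\int_{t_0}^t\|E\|\le\Omega\chi(t_0)+\Omega\int_{t_0}^t\chi\,\big(\|E\|+e^{-\kappa t'}\big)dt',$$
$$\chi(t)\le\chi(t_0)+\Omega\int_{t_0}^t\big(\|E\|+\chi e^{-\kappa t'}\big)dt'.$$
The second inequality comes from subtracting Eq. (S7) and its counterpart for $\bar\Delta$.

While $\chi\le1/(2\Omega)$, the term in $\|E\|$ on the right of the first inequality can be absorbed on the left. Substituting into the second gives
$$\chi(t)\le3\Omega^2\Big(\chi(t_0)+\int_{t_0}^t\chi e^{-\kappa t'}dt'\Big).$$
Choose $t_0=\kappa^{-1}\log(3\Omega^2/\kappa)\lesssim1$. Grönwall's inequality gives $\chi(t)\le9\Omega^2\chi(t_0)\lesssim\eta$. For $\eta\le\epsilon^C$ with $C$ large enough, this is below $1/(2\Omega)$, so the bound holds for all $t\ge t_0$. This proves Theorem 1. ∎

### Sigmoidal trajectories with one hidden layer

*Proof of Theorem 2.* Rescale so that $\epsilon=1$, and define
$$Z=\begin{pmatrix}W_1^T\\W_2\end{pmatrix},\quad X=ZZ^T,\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad\mathbf S=\begin{pmatrix}0&\Sigma^{yxT}\\\Sigma^{yx}&0\end{pmatrix}.$$
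By fact (i) in Lemma S2, $\|X(0)-I\|\le\eta_0:=4\eta\le1/25$ with probability at least $1-2e^{-\gamma}$. The rest of the proof is deterministic.

Equation (1) reads $\dot Z=(\mathbf S-\frac12(X-JXJ))Z$. Hence $X$ stays positive definite and $Z^TJZ$ is conserved. The symmetric matrix $Y=X^{1/2}JX^{1/2}$ has the same nonzero eigenvalues as $Z^TJZ$. Their absolute values therefore stay in $[1-\eta_0,1+\eta_0]$, which gives $\|Y-Y^{-1}\|\le3\eta_0$.

We have
$$\dot X=\mathbf SX+X\mathbf S-X^2+I+\mathcal E,$$
where $\mathcal E$ is the symmetric part of $XJXJ-I=X^{1/2}(Y-Y^{-1})X^{1/2}J$. By the Cauchy–Schwarz inequality,

$$\pm\mathcal E\preceq\tfrac32\eta_0\,(X+JXJ). \tag{S8}$$

Let $p(t,\sigma)$ solve $\dot p=2\sigma p-p^2+1$ with $p(0,\sigma)=1$. For $\sigma\ge0$ we have $p=e^{2\phi(t,\sigma)}\ge1$, $\dot p\ge0$ and $p(t,-\sigma)=1/p(t,\sigma)$. Define, as functions of the matrix $\mathbf S$,
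$$\bar X=p(t,\mathbf S),\qquad B=\max(p(t,\mathbf S),1),\qquad\Theta=p(t,|\mathbf S|).$$
The lower left block of $\bar X$ is $UAV^T$. The difference $D=X-\bar X$ satisfies
$$\dot D=(\mathbf S-\bar X)D+D(\mathbf S-\bar X)-D^2+\mathcal E.$$

Put $\delta=6\eta_0\le1/4$. We claim that $\pm D\prec\delta B$ for all time. This holds initially. At a first failure there would be a vector $z\ne0$ and a sign with $Dz=\pm\delta Bz$ and $z^T(\delta\dot B\mp\dot D)z\le0$. On the other hand,
$$z^T(\delta\dot B\mp\dot D)z\ge\delta\,z^T\big[\dot B-2(\mathbf S-\bar X)B-\delta B^2\big]z-|z^T\mathcal Ez|.$$
Write $p=p(t,|\sigma|)$ for an eigenvalue $\sigma$ of $\mathbf S$. If $\sigma\ge0$, the bracket has eigenvalue $(1-\delta)p^2+1$. If $\sigma<0$, it has eigenvalue $2|\sigma|+2/p-\delta$, which is at least $p-\delta$ because $\dot p\ge0$. So the bracket is at least $(1-\delta)\Theta$.

At this time we also have
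$$X+JXJ\preceq(1+\delta)(B+JBJ)=(1+\delta)(\Theta+I)\preceq2(1+\delta)\Theta.$$
By Eq. (S8),
$$z^T(\delta\dot B\mp\dot D)z\ge\big[\delta(1-\delta)-3\eta_0(1+\delta)\big]z^T\Theta z>0,$$
a contradiction.

Thus $\pm D\preceq24\eta\,\Theta$. The matrix $\Theta$ is block diagonal, with eigenvalue $p(t,s_\alpha)\le2a_\alpha+1$ on $v_\alpha$ and on $u_\alpha$. Taking the lower left block and undoing the rescaling gives the first two bounds.

For the last bound, return to general $\epsilon$. Then $a=(p-\epsilon^4/p)/2$, where $\dot p=2sp-p^2+\epsilon^4$ and $p(0)=\epsilon^2$. The sigmoid is $p_0/2$, where $\dot p_0=2sp_0-p_0^2$ and $p_0(0)=\epsilon^2$. If $s<\epsilon^2$, both $a$ and $p_0/2$ lie in $[0,\epsilon^2]$.

If $s\ge\epsilon^2$, the difference $u=p-p_0\ge0$ satisfies $\dot u\le2(s-p_0)u+\epsilon^4$. The function $\bar u=\epsilon^2(p_0-\epsilon^2)/s$ vanishes at $t=0$ and satisfies
$$\dot{\bar u}-2(s-p_0)\bar u=\frac{\epsilon^2}s\big[(p_0-\epsilon^2)^2+2s\epsilon^2-\epsilon^4\big]\ge\epsilon^4.$$
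Hence $u\le\bar u\le2\epsilon^2$, and $a-p_0/2=u/2-\epsilon^4/(2p)\in[-\epsilon^2/2,\epsilon^2]$. ∎

### Stage-like transitions and their dependence on depth

*Proof of Theorem 3(a).* Integrating Eq. (4) gives
$$st=\epsilon^{2-L}\phi+\int_0^ta\,dt'.$$
At $t=t_\lambda$, Eq. (S2) gives $0\le\epsilon^{2-L}(\theta_L-\phi)\le(\lambda s)^{2/L-1}$. Before that time, $\frac d{dt}\rho^2=2a(s-a)\ge2(1-\lambda)sa$. Lemma S1 and $\epsilon^L\le s$ give $\rho\le Cs^{1/L}$. Hence $\int_0^{t_\lambda}a\le Cs^{2/L-1}/(1-\lambda)$, and the claim follows. ∎

*Proof of Theorem 3(b).* Here the weights are those of Eq. (3), and constants are absolute.

**Lower bound.** We first show that $\|T_{l:k+1}\|\le2\sqrt L$ for $1\le k\le l\le L-1$, an estimate of the type studied in [22]. Given $x\in\mathcal H_k$, put $x_j=Q_j^T\cdots Q_{k+1}^Tx$. Decompose $x_j=Q_{j+1}x_{j+1}+y_j$ orthogonally for $j<l$, and put $y_l=x_l$. Then $\sum_j|y_j|^2=|x|^2$, and Eq. (S1) gives
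$$T_{l:k+1}x=\sum_{j=k}^{l-1}P_{l:j+1}Q_{j+1}x_{j+1}+\sum_{j=k}^lP_{l:j+1}y_j.$$
The $j$th term of the first sum is supported on walks ending in exactly $l-j$ upward steps, so these terms are orthogonal. Each sum thus has norm at most $\sqrt L\,|x|$.

Let $M(\phi)=\max_{0\le l<L}|h_l|=\max_{0<l\le L}|g_l|$. This is nondecreasing, so $|w_k-T_k|\le\phi M^2$. The identity
$$h_l=T_{l:1}+\sum_{k=1}^lT_{l:k+1}(w_k-T_k)h_{k-1}$$
now gives $M\le1+2L^{3/2}\phi M^3$. By continuity, $M<3/2$ while $\phi<\frac2{27}L^{-3/2}$. Hence $\theta_L\ge\frac2{27}L^{-3/2}$.

**Upper bound.** For $l\le L-1$,
$$h_l'=\sum_{k=1}^l|h_{k-1}|^2\,w_{l:k+1}w_{l:k+1}^Tg_l.$$
Entrywise, $w_j\ge T_j$. By Eq. (S1),
$$w_{l:k+1}w_{l:k+1}^T\ge\sum_{j=k}^lP_{l:j+1}Q_{j+1}\cdots Q_l,$$
and each summand is an isometry with nonnegative entries. All entries increase with $\phi$, and nonnegative vectors have nonnegative inner products. Therefore

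$$|h_l(\phi+u)|^2\ge u^2\,|g_l(\phi)|^2\sum_{j=1}^l\Big(\sum_{k=1}^j|h_{k-1}(\phi)|^2\Big)^2. \tag{S9}$$

Since $h_l\ge P_lh_{l-1}$ entrywise, $|h_l|$ is nondecreasing in $l$ for $l<L$. Recall also that $|g_l|=|h_{L-l}|$. So if $|h_b(\phi)|\ge M$ and $b+d\le L/2$, Eq. (S9) gives
$$|h_{b+d}(\phi+u)|\ge uM^3\sqrt{d^3/3}.$$

Start from $\phi=0$, $b=0$ and $M=1$. For each $i\ge0$ with $2^i\le L/4$, apply this inequality with
$$M=4^i,\qquad d=d_i=\lfloor2^{-i}L/4\rfloor\ge2^{-i}L/8,\qquad u=4\sqrt3\,16^{-i}d_i^{-3/2}.$$
Each step multiplies $M$ by $4$. The $d_i$ sum to at most $L/2$, and the durations sum to at most $CL^{-3/2}$. At the end, unless blow-up has already occurred, some $b\le L/2$ has $|h_b|\ge L^2/16$.

From then on $F_L'\ge L^4/256$. After a further interval $256L^{-3/2}$ we have $F_L\ge L^{3/2}$. By Eq. (S2), the time remaining is at most $L^{-1/2}/(L-2)\le3L^{-3/2}$. ∎

### Necessity of the width requirement

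*Proof of Proposition 2.* (a) We have $A(0)=0$. The squared norm of a column of $W(0)$ is distributed as $\epsilon^{2L}\chi^2_{N_{\rm out}}/n$ times $L-1$ independent factors $\chi_n^2/n$. The same holds for a row, with $N_{\rm in}$ in place of $N_{\rm out}$. Apply $\Pr(\chi_k^2\le ck)\le\sqrt{ec}$ to each factor, using the larger of the two dimensions.

(b) Put $\epsilon'=\epsilon(1-c_1/n)$. There are at most $Ln^2$ weights, so the relative entropy between the laws (2) at scales $\epsilon'$ and $\epsilon$ is $O(Lc_1^2)$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/4$.

By Theorem 3(a), the two curves $a(t,1)$ rise from $1/8$ to $7/8$ within bounded intervals around $\theta_L\epsilon^{2-L}$ and $\theta_L\epsilon'^{\,2-L}$. These times differ by at least $\theta_Lc_1\epsilon^{2-L}/n\ge\theta_Lc_1/c$. For small $c$, the curves therefore differ by at least $3/4$ at some time. No choice of initial weights can stay within $1/4$ of both. The two probabilities of staying within $1/4$ thus sum to at most $5/4$, and one of them is at most $5/8$. ∎

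## Linking Behavior and Neural Representations

For $L=2$, the entries of $B_1$ are $\epsilon^2\cosh2\phi=\sqrt{a^2+\epsilon^4}$.

For general $L$, Lemma S1 shows that when $\rho\ge C_0\epsilon$, both the entry of $B_l$ and $a^{2l/L}$ equal $\rho^{2l}(1+O(\epsilon^2/\rho^2))$. When $\rho<C_0\epsilon$, both are $O(\epsilon^2)$. Since $\rho\le C$, they differ by $O(\epsilon^2)$ at all times.
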